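# Quantile regression with an endogenous and nonclassically mismeasured covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a nonseparable model in which a scalar regressor is both endogenous and measured with error. The outcome is smooth and strictly increasing in a scalar disturbance, an instrument enters the first stage additively, and only one measurement is available. We give conditions under which the structural quantile function, the joint distribution of the disturbances and the distribution of the measurement error are nonparametrically point identified. The error may be nonclassical if it is nondifferential and injective, the instrument has full support, and the first-stage disturbance is ordinary smooth or supersmooth. The instrument may have bounded support if the error is classical and ordinary smooth or supersmooth, and the disturbances have a positive density. In both cases we require one value of the outcome at which the instrument is complete and the marginal effect is not periodic in the regressor. If the relevant characteristic function is rational and the instrument has full support, the instrument need not be complete: identification then holds unless the marginal effect is a function of the outcome alone. A minimum distance estimator over a compact parameter set is uniformly consistent on compact sets.

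## 1 Introduction

Instruments serve two purposes. They correct for the dependence between a regressor and the unobserved determinants of the outcome, and they correct for errors in the measurement of that regressor. Regressors such as schooling, income and total expenditure are usually thought to need both corrections. In a linear regression, one estimator of the slope delivers both. For quantile models there are two separate literatures, and each assumes away the problem that the other one solves.

This paper treats the two problems together, in the model

$$y=Q_\eta(x^*), \tag{1}$$

$$x^*=z+\Delta x^*,\qquad z=Z(w), \tag{2}$$

$$x=x^*+\Delta x. \tag{3}$$

We observe the outcome $y$, one measurement $x$ and an instrument vector $w$. The rank $\eta$ is uniform on $(0,1)$, and the object of interest is the structural quantile function $Q_\tau(\cdot)$, which is increasing in $\tau$. The pair $(\eta,\Delta x^*)$ is independent of $w$, but $\eta$ and $\Delta x^*$ may be dependent, so that $x^*$ is endogenous. The distribution of the error $\Delta x$ may vary with $x^*$. None of these distributions is known.

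If $x^*$ were observed, the methods of Chesher (2003), Chernozhukov and Hansen (2005) or Imbens and Newey (2009) would be available. Schennach (2008) explains why those methods break down under measurement error: the system has more unobservables than they can accommodate. She then identifies $Q_\tau$ from the first stage (2), assuming that $y$ is independent of $w$ given $x^*$. The same exclusion restriction underlies the operator approach of Hu and Schennach (2008) and Schennach (2013). It fails under endogeneity, because $x^*$ and $w$ together reveal $\Delta x^*$, which is informative about $\eta$.

There is also a reason to doubt that the combined model is identified. Suppose that $y=x^*+\varepsilon$ and that $\Delta x$ is classical, that is, independent of all the other variables. Then $y=x+(\varepsilon-\Delta x)$ and $x=z+(\Delta x^*+\Delta x)$. This is again a model of the form (1)–(3). It has no measurement error, and its structural quantiles are different. Evdokimov, Kalnina, and Zeleneev (2023) study this ambiguity in probit and tobit models and derive bounds on partial effects. If the outcome disturbance were allowed to be a vector, a classical error could be absorbed in this way in every model.

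The published results that we know of on mismeasured endogenous regressors use more data, assume more about the error, or identify less. Song, Schennach, and White (2015) use observed control variables and two measurements. Adusumilli and Otsu (2018) deconvolve a known or separately estimated error distribution in an additive model. Hahn and Ridder (2017) specify the error distribution up to finitely many parameters. Hu, Shiu, and Woutersen (2016) identify ratios of partial effects in index models. Ura (2021) treats a binary regressor and obtains point identification from a second measurement. Wu (2024) and Su (2026) place the error in the instrument and in the outcome, respectively. The deconvolution theorem of Gassiat, Le Corff, and Lehéricy (2022) needs no exclusion restriction, but it requires classical errors and latent variables with tails lighter than normal.

We show that the ambiguity in the linear example is exceptional. Theorem 1 gives point identification of the whole model. Besides smoothness, support and injectivity conditions, it requires one value of the outcome at which the instrument is complete and the marginal effect is not periodic in $x^*$. Proposition 2 shows that periodic marginal effects can destroy identification. Theorem 2 dispenses with completeness of the instrument when the instrument has full support and one characteristic function is rational. The only models it excludes are those whose marginal effect is a function of the outcome alone. When $z$ is observed, both theorems extend to errors with zero conditional median and to a first stage with an unknown link function (Corollary 1).

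The argument has two steps. First, the additive first stage forces any two explanations of the data to differ by a convolution, even if the measurement error is nonclassical. Second, monotonicity in a scalar rank gives a differential identity in which the marginal effect appears as a multiplier that does not depend on the instrument. This identity takes the place of the exclusion restriction, since a nontrivial convolution cannot in general preserve it.

## 2 Identification

We begin with the restrictions that define the instrument and the measurement.

**Assumption 1** *(i) $\eta$ is uniform on $(0,1)$, $(\eta,\Delta x^*)$ is independent of $w$, and $E[\Delta x^*]=0$. (ii) $x$ is independent of $(\eta,w)$ given $x^*$. (iii) $E[\Delta x|w]=0$.*

Part (ii) says that the error is nondifferential. Part (iii) gives $z=E[x|w]$, so that $z$ can be treated as observed, and it is used for nothing else. Schennach (2008) restricts only the conditional mean of $\Delta x$, and so lets its higher moments depend on $y$ and $w$. We give up that generality in order to allow for endogeneity.

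Below, $a$, $q$ and $u$ denote values of $x^*$, $y$ and $\Delta x^*$. We write $L^2$ for the complex square integrable functions on $\mathbb R$, and $\mathcal Z$ for the interior of the support of $z$.

**Definition 1** *Let $h(q,a)$ be the solution $\tau$ of $Q_\tau(a)=q$, and let $f(u|\tau)$ be the density of $\Delta x^*$ given $\eta=\tau$. Define*

$$\beta(q,a)=-\frac{\partial_a h(q,a)}{\partial_q h(q,a)}, \tag{4}$$

$$F(q,a,z)=\int_0^{h(q,a)}f(a-z|\tau)\,d\tau, \tag{5}$$

$$p(q,a,z)=\partial_q h(q,a)\,f\big(a-z\,|\,h(q,a)\big), \tag{6}$$

$$m_S(a)=P[x\in S\,|\,x^*=a]\quad\text{for Borel sets }S. \tag{7}$$

*A structure is a triple $(Q,f,m)$. Two structures are observationally equivalent if they generate the same distribution of $(y,x,w)$. They coincide if they have the same $Q$ and $f$ and, for each $S$, the same $m_S$ almost everywhere.*

The function $\beta(q,a)$ is the marginal effect $\partial_aQ_\tau(a)$ for an individual with $y=q$ and $x^*=a$. The function $p(\cdot,\cdot,z)$ is the density of $(y,x^*)$ given $z$, and $F$ is its integral over $y\le q$.

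**Assumption 2** *(i) There is an open interval $\mathcal Y$ such that, for every $a\in\mathbb R$, $\tau\mapsto Q_\tau(a)$ is an increasing bijection from $(0,1)$ onto $\mathcal Y$. The function $h$ is continuously differentiable, with $\partial_qh>0$. (ii) $f(\cdot|\tau)$ is a probability density for every $\tau$, $f$ is continuous on $\mathbb R\times(0,1)$, and the marginal density $f_{\Delta x^*}$ is in $L^2$. (iii) The maps $(q,z)\mapsto p(q,\cdot,z)$ and $(q,z)\mapsto\beta(q,\cdot)p(q,\cdot,z)$ are continuous from $\mathcal Y\times\mathbb R$ into $L^2$.*

By dominated convergence, part (iii) holds if $(1+|\beta|)p$ is bounded by a square integrable function of $a$, locally uniformly in $(q,z)$.

We consider two designs. The first allows for a general error, and the second for an instrument with limited variation. Whenever structures are compared, they are understood to satisfy the same version of the next assumption.

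**Assumption 3** *One of the following holds.*

*(a) (Nonclassical error.) $\mathcal Z=\mathbb R$. The functions $m_S$, for bounded $S$, are integrable over $\mathbb R$ and span a dense subspace of $L^2$.*

*(b) (Classical error.) $\Delta x$ is independent of $(\eta,\Delta x^*,w)$. Either $\mathcal Z=\mathbb R$, or $\mathcal Z$ is nonempty and $f>0$ everywhere.*

The density requirement in (a) is an $L^2$ version of the injectivity condition of Hu and Schennach (2008). It holds for a classical error with a nonvanishing characteristic function. For a nonclassical example, suppose that respondents report $x^*$ correctly with probability $\pi(x^*)$, where $\inf\pi>1/2$, and otherwise add a draw from a fixed distribution. Then $m_S=\pi 1_S+(1-\pi)C1_S$ for a convolution operator $C$ of norm one, and the operator $\pi+(1-\pi)C$ is invertible.

**Assumption 4** *Let $\phi$ be the characteristic function of $\Delta x^*$ under Assumption 3(a), and that of $\Delta x$ under Assumption 3(b). There are constants $\alpha\in\mathbb R$, $\lambda\ge0$ and $\gamma>0$ such that $|\phi(\zeta)|(1+|\zeta|)^{\alpha}\exp(\lambda|\zeta|^\gamma)$ is bounded and bounded away from zero on $\mathbb R$.*

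These are the ordinary smooth and supersmooth distributions of Fan (1991). They include the normal, Student, logistic, gamma and Laplace families. The constants are unknown and may differ from one structure to another. We use only the following consequence: if $\phi$ and $\tilde\phi$ both satisfy Assumption 4, then neither vanishes, and at least one of $\phi/\tilde\phi$ and $\tilde\phi/\phi$ is bounded.

Our last condition combines relevance of the instrument with nonlinearity of the model.

**Definition 2** *A value $q\in\mathcal Y$ is a complete level if $\delta=0$ is, up to null sets, the only function satisfying*

$$\int\frac{|\delta(a)|^2}{1+\beta(q,a)^2}\,da<\infty\qquad\text{and}\qquad\int\delta(a)\,p(q,a,z)\,da=0\ \text{ for all }z\in\mathcal Z .$$

**Assumption 5** *There is a complete level $q$ at which $a\mapsto\beta(q,a)$ has no nonzero period. In particular, this function is not constant.*

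Definition 2 is a completeness condition of the type used by Newey and Powell (2003), imposed on the subpopulation with $y=q$. Assumption 5 asks for it at one level only, and that level need not be known. It can be verified in models with strong endogeneity.

**Proposition 1** *Let Assumption 2 hold with $f(u|\tau)=f_\varepsilon(u-\rho(\tau))$, where $\rho$ is continuously differentiable and the characteristic function $\phi_\varepsilon$ of $f_\varepsilon$ is nonzero almost everywhere. Suppose that, at the level $q$, the functions $\partial_qh(q,\cdot)$ and $\partial_ah(q,\cdot)$ are bounded and*

$$\inf_a\big|1+\rho'(h(q,a))\,\beta(q,a)\,\partial_qh(q,a)\big|>0. \tag{8}$$

*If $\mathcal Z=\mathbb R$, then $q$ is a complete level. The same is true for any nonempty $\mathcal Z$ if $\phi_\varepsilon$ decays at least exponentially.*

Condition (8) is automatic under exogeneity. It is also automatic under positive selection, meaning that $\rho'\ge0$ and $\beta(q,\cdot)\ge0$.

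For example, let $y=g(x^*)+s(x^*)\Phi^{-1}(\eta)$, where $\Phi$ is the standard normal distribution function, $g$ and $s$ have bounded continuous derivatives, and $\inf s>0$. Let $(\Phi^{-1}(\eta),\Delta x^*)$ be jointly normal with any correlation in $[0,1)$. Then Assumption 2 holds. Assumption 5 holds, however short the interval $\mathcal Z$, if $g'+s'(q-g)/s$ is nonnegative and not periodic for some $q$.

We can now state the main result. Quantities that belong to a second structure carry a tilde.

**Theorem 1** *Let two observationally equivalent structures satisfy Assumptions 1–4.*

*(i) If both satisfy Assumption 5, they coincide.*

*(ii) Suppose instead that every level is complete in both. Then there is a constant $d$ such that $\tilde\beta(q,a+d)=\beta(q,a)$ for all $(q,a)$. The structures coincide unless the functions $\beta(q,\cdot)$, $q\in\mathcal Y$, have a common nonzero period.*

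Under Assumptions 1–5, the data therefore determine the structural quantile function. They also determine whether the regressor is endogenous, mismeasured, both or neither.

The proof is in the Appendix, and we describe its steps here. Under Assumption 3(a), the observed probability $P[x\in S|z]$ is a convolution of $m_S$ with the reflected density of $\Delta x^*$. A candidate for that density thus determines the entire measurement distribution, and with it a candidate for $F$. This leads to

$$\tilde F(q,\cdot,z)=KF(q,\cdot,z), \tag{9}$$

where $K$ is a convolution operator that depends on neither $q$ nor $z$. Under Assumption 3(b), the same relation follows by taking characteristic functions. Assumption 4 lets us order the two structures so that $K$ is bounded. The idea of using an independent first-stage error to fix the scale of a latent variable is due to Schennach (2013).

Next, raising $a$ and $z$ by the same amount leaves the first-stage disturbance unchanged. Equation (5) therefore gives

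$$\partial_qF=p,\qquad(\partial_a+\partial_z)F=-\beta p. \tag{10}$$

This is a linear form of Chesher's (2003) formula for the structural derivative. The derivatives in (10) commute with $K$, so that

$$K\big[\beta(q,\cdot)\,p(q,\cdot,z)\big]=\tilde\beta(q,\cdot)\,Kp(q,\cdot,z). \tag{11}$$

At a complete level, (11) extends to an identity between operators. If $K$ is convolution with $\kappa$, that identity says that $\tilde\beta(q,a+d)=\beta(q,a)$ for every $d$ in the support of $\kappa$. Two points in the support would produce a period of $\beta(q,\cdot)$. Hence $K$ is a translation, and the normalization $E[\Delta x^*]=0$ makes it the identity.

As in Hu and Schennach (2008), identification comes from the uniqueness of a diagonalization. In their work the diagonal operator is a conditional density of the outcome, and it is free of the instrument because of the exclusion restriction. Here it is the marginal effect, and it is free of the instrument because the rank is scalar.

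The exception in Theorem 1(ii) cannot be removed.

**Proposition 2** *Let $Q$ and $f$ belong to a structure satisfying Assumptions 1–4, and suppose that the functions $\beta(q,\cdot)$ have a common period $c>0$. Then $(Q,f)$, combined with a suitable nondegenerate classical error, is observationally equivalent to a structure with no measurement error. Both structures satisfy Assumptions 1–4, and they have the same complete levels. Their structural quantile functions differ unless every $Q_\tau$ itself has period $c$.*

The main exceptional case is that of a marginal effect that depends on $q$ alone. It contains the transformation models $y=T(x^*+\varepsilon)$, and in particular the linear example of the Introduction. Under the conditions of Theorem 1(ii), the marginal effect is still identified in these models, although the distribution of $\varepsilon$ need not be.

Completeness can fail in ordinary models. Let $y=g(x^*)+\Phi^{-1}(\eta)$ and $\Delta x^*=-\Phi^{-1}(\eta)+\varepsilon$, with $\varepsilon$ independent of $\eta$. Up to a factor that does not involve $z$, the density $p(q,a,z)$ then depends on $a$ only through $a-g(a)$. If $g'-1$ changes sign, no level is complete. The next theorem covers such cases. Apart from Assumption 2, it places no restriction on the dependence between $\eta$ and $\Delta x^*$.

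**Theorem 2** *Let two observationally equivalent structures satisfy Assumptions 1–4, with $\mathcal Z=\mathbb R$. Suppose that, in both, $h$ is infinitely differentiable and $\phi$ is a rational function. If $\partial_a\beta$ is not identically zero in one of them, they coincide.*

The degree of $\phi$ is unknown and unrestricted. Admissible distributions include the Laplace distributions and their finite convolutions and mixtures. For $\Delta x$, a point mass at zero may be mixed in as well. Under Assumption 3(a), rationality restricts only the marginal distribution of $\Delta x^*$, and the measurement distribution remains nonparametric. The condition on $\partial_a\beta$ cannot be dropped, as the linear example shows when the disturbances are jointly normal and $\Delta x$ is Laplace.

The proof again starts from (11). When $\phi$ and $\tilde\phi$ are rational and different, (11) can be rewritten as a nontrivial ordinary differential equation in $a$ whose coefficients do not depend on $z$. On some interval, the densities $p(q,\cdot,z)$ must then lie in a finite-dimensional space, and this must hold for a whole range of $q$. Taking Fourier transforms in $z$ gives linear relations among the characteristic functions of finitely many densities $f(\cdot|\tau_j)$. As $q$ varies, the phases of the terms in these relations move at the speeds $1/\beta$, which are distinct where $\partial_a\beta\ne0$. A Vandermonde determinant then forces a characteristic function to vanish identically, which is impossible.

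Neither proof requires the measurement to be centered on $x^*$. This has a consequence for a question raised at the end of Section 3 of Schennach (2008). She notes that errors with zero conditional median can be handled by exchanging the roles of the outcome and the regressor, provided that the regression function is monotone. The following result needs neither that monotonicity nor exogeneity.

**Corollary 1** *If $z$ is observed, Theorems 1 and 2 hold without Assumption 1(iii). In particular, let the regressor of interest be $r^*=\Lambda(z+\Delta x^*)$, where $\Lambda$ is unknown, continuous and strictly monotone, and let $r^*$ be the unique median of $x$ given $r^*$. Suppose that the remaining hypotheses of Theorem 1(i) or of Theorem 2 hold for $x^*=z+\Delta x^*$, under Assumption 3(a). Then $\Lambda$ and the structural quantile function $Q_\tau\circ\Lambda^{-1}$ of $r^*$ are identified.*

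Correctly measured covariates can be included in all of these results by conditioning on them.

## 3 Estimation

The theorems above do not give $Q_\tau$ in closed form, but they justify estimation by minimum distance. We prove consistency and do not study rates of convergence. The first step is to regress $x$ on $w$, which yields fitted values $\hat z_j$.

**Assumption 6** *The observations $(y_j,x_j,w_j)$, $j=1,\dots,n$, are iid, and $n^{-1}\sum_j\min\{|\hat z_j-z_j|,1\}\xrightarrow{p}0$.*

Write $\mathbf i=\sqrt{-1}$ and $\mu(s,a)=E[e^{\mathbf isx}|x^*=a]$. A structure $\theta$ implies the following characteristic function for $(y,x)$ given $z$:

$$\varphi_\theta(r,s|z)=\int_0^1\!\!\int e^{\mathbf irQ_\tau(z+u)}\,\mu(s,z+u)\,f(u|\tau)\,du\,d\tau. \tag{12}$$

We convert this conditional restriction into unconditional ones with the exponential weights of Bierens (1982). With $\nu$ the standard normal distribution on $\mathbb R^3$, let

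$$\hat D(\theta)=\int\Big|\frac1n\sum_{j=1}^n\big(e^{\mathbf i(ry_j+sx_j)}-\varphi_\theta(r,s|\hat z_j)\big)e^{\mathbf it\hat z_j}\Big|^2d\nu(r,s,t). \tag{13}$$

As in Newey and Powell (2003), we regularize by compactness. We consider structures for which $\mu$ is continuous. They are given a metric under which convergence means locally uniform convergence of $Q$ on $(0,1)\times\mathbb R$ and of $\mu$ on $\mathbb R^2$, together with $L^1$ convergence of $f$.

**Assumption 7** *The true structure $\theta_0$ belongs to a compact set $\Theta$. Either all elements of $\Theta$ satisfy Assumptions 1–5, or all satisfy the hypotheses of Theorem 2, with $\partial_a\beta\not\equiv0$ at $\theta_0$. The sets $\Theta_n\subset\Theta$ are finite, and the distance from $\theta_0$ to $\Theta_n$ tends to zero.*

**Theorem 3** *Under Assumptions 6 and 7, any minimizer $\hat\theta$ of $\hat D$ over $\Theta_n$ converges in probability to $\theta_0$. In particular, for all compact sets $\mathcal T\subset(0,1)$ and $\mathcal X\subset\mathbb R$,*

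$$\sup_{\tau\in\mathcal T}\sup_{a\in\mathcal X}\big|\hat Q_\tau(a)-Q_\tau(a)\big|\xrightarrow{p}0 .$$

## 4 Conclusion

Under the conditions given above, one instrument corrects a nonparametric quantile model for both endogeneity and nonclassical measurement error, and it separates the two. Their equivalence in the linear model comes from an invariance of the marginal effect under shifts of the regressor. When every level is complete, or under the hypotheses of Theorem 2, such an invariance is the only obstacle to identification. We leave open whether completeness can be dropped for all the distributions in Assumption 4, and whether the results extend to a general nonseparable first stage.

## A Proofs

The Fourier transform is $\hat\psi(\zeta)=\int\psi(a)e^{\mathbf i\zeta a}da$. A bounded function $k$ defines a bounded operator $K$ on $L^2$ through $\widehat{K\psi}=k\hat\psi$, and $K$ commutes with translations. For test functions $\psi$ we have $K\psi=\kappa*\psi$, where $\kappa$ is the tempered distribution with Fourier transform $k$. We identify a bounded function with the operator of multiplication by it.

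### A.1 Identification

We use three preliminary facts.

First, for every $(q,a)\in\mathcal Y\times\mathbb R$ there is a $z\in\mathcal Z$ with $p(q,a,z)>0$. If $\mathcal Z=\mathbb R$, this holds because $f(\cdot|\tau)$ is a density, and otherwise it holds because $f>0$. Since $p$ is continuous, $\mathcal Y$ is the interior of the support of $y$. It is therefore common to observationally equivalent structures.

Second, the density $f(a-z|\tau)$ of $(x^*,\eta)$ given $z$ is continuous in $z$ in the $L^1$ norm. By Assumption 1(ii), $(y,x)$ is generated from $(x^*,\eta)$ by a transition that does not involve $z$. The distribution of $(y,x)$ given $z$ is thus continuous in total variation. Observationally equivalent structures give the same such distribution for every $z\in\mathcal Z$, and not merely for almost every $z$.

Third, $0\le F(q,a,z)\le f_{\Delta x^*}(a-z)$, so that $F(q,\cdot,z)\in L^1\cap L^2$.

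**Lemma 1** *Let two observationally equivalent structures satisfy Assumptions 1–4. Set $k=\tilde\phi/\phi$ under Assumption 3(a) and $k=\phi/\tilde\phi$ under Assumption 3(b), with the structures labeled so that $k$ is bounded. Then $\tilde f_{\Delta x^*}=Kf_{\Delta x^*}$ and, for all $q\in\mathcal Y$ and $z\in\mathcal Z$,*

$$\tilde p(q,\cdot,z)=Kp(q,\cdot,z),\qquad(\tilde\beta\tilde p)(q,\cdot,z)=K\big[(\beta p)(q,\cdot,z)\big]. \tag{14}$$

*Under Assumption 3(a), we also have $m_S=K^*\tilde m_S$ for every bounded $S$.*

**Proof.** The labeling is possible because the ratio of two functions of the form $(1+|\zeta|)^\alpha\exp(\lambda|\zeta|^\gamma)$ has a limit in $[0,\infty]$ as $|\zeta|\to\infty$. We first prove (9).

Under Assumption 3(a), $\tilde f_{\Delta x^*}=Kf_{\Delta x^*}$ by the definition of $k$. For bounded $S$, we have $m_S\in L^1\cap L^2$ and

$$P[x\in S|z]=\int m_S(a)f_{\Delta x^*}(a-z)\,da\quad\text{for all }z\in\mathbb R .$$

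The Fourier transform of this function of $z$ is $\hat m_S\bar\phi$, and it is the same in both structures. Hence $\hat m_S=\bar k\,\hat{\tilde m}_S$, that is, $m_S=K^*\tilde m_S$. By Assumption 1(ii),

$$\langle\tilde F(q,\cdot,z),\tilde m_S\rangle=P[y\le q,\,x\in S|z]=\langle F(q,\cdot,z),m_S\rangle=\langle KF(q,\cdot,z),\tilde m_S\rangle .$$

The functions $\tilde m_S$ span a dense subspace, so (9) follows.

Under Assumption 3(b), $E[1(y\le q)e^{\mathbf i\zeta x}|z]$ equals $\phi(\zeta)$ times the Fourier transform of $F(q,\cdot,z)$. Equating this across the structures gives (9). The same calculation without the indicator gives $\tilde f_{\Delta x^*}=Kf_{\Delta x^*}$.

We now differentiate (9). Changing variables in (5) gives, for small $s$ and almost every $a$,

$$F(q+s,a,z)-F(q,a,z)=\int_0^sp(q+r,a,z)\,dr$$

and

$$F(q,a+s,z+s)-F(q,a,z)=\int_{h(q,a)}^{h(q,a+s)}f(a-z|\tau)\,d\tau=-\int_0^s(\beta p)(q,a+r,z+r)\,dr .$$

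The integrands with respect to $r$ are continuous as $L^2$-valued functions of $r$, by Assumption 2(iii) and the continuity of translations. After division by $s$, the two left-hand sides therefore converge in $L^2$, as $s\to0$, to $p(q,\cdot,z)$ and $-(\beta p)(q,\cdot,z)$. The same holds in the second structure.

Since $\mathcal Z$ is open and $K$ commutes with translations, (9) shows that $K$ maps the difference quotients of the first structure to those of the second. As $K$ is bounded, we may pass to the limit and obtain (14). ■

**Lemma 2** *(i) Let $h$ and $\tilde h$ satisfy Assumption 2(i) with the same $\mathcal Y$ and the same $\beta$. Then $\tilde h=\sigma\circ h$ for an increasing $C^1$ diffeomorphism $\sigma$ of $(0,1)$. (ii) If $k\equiv1$ in Lemma 1, the two structures coincide.*

**Proof.** (i) By the implicit function theorem, $\partial_aQ_\tau(a)=\beta(Q_\tau(a),a)$. The derivative of $a\mapsto\tilde h(Q_\tau(a),a)$ is therefore $(\beta-\tilde\beta)\,\partial_q\tilde h=0$. The claim follows with $\sigma(\tau)=\tilde h(Q_\tau(0),0)$.

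(ii) By (14) and continuity, $p=\tilde p$ and $(\beta-\tilde\beta)p=0$ on $\mathcal Y\times\mathbb R\times\mathcal Z$. The first preliminary fact gives $\beta=\tilde\beta$, and so $\tilde h=\sigma\circ h$.

Fix $z\in\mathcal Z$. Under the common density $p(\cdot,\cdot,z)$, both $h(y,x^*)$ and $\sigma(h(y,x^*))$ are uniform. Hence $\sigma$ is the identity and $Q=\tilde Q$. Both $f$ and $\tilde f$ are continuous densities of $(x^*-z,h(y,x^*))$, so they are equal. Finally, the measurement distributions agree, because $m_S=\tilde m_S$ for bounded $S$ under Assumption 3(a), and $\phi=\tilde\phi$ under Assumption 3(b). ■

The norm estimate in the next proof is an elementary case of the theorem of Rosenblum (1956).

**Lemma 3** *Let $k$ be bounded, and let $U$ and $\tilde U$ be bounded continuous functions such that $KU=\tilde UK$ on $L^2$. Then $\tilde U(a+d)=U(a)$ for all $a\in\mathbb R$ and all $d\in\operatorname{supp}\kappa$.*

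**Proof.** Fix $a_0$ and $d$. Put $c=U(a_0)$ and suppose that $r=|\tilde U(a_0+d)-c|>0$. Choose $\epsilon>0$ so that $|U-c|\le r/3$ on $I=(a_0-\epsilon,a_0+\epsilon)$ and $|\tilde U-c|\ge2r/3$ on $I+d$. The operator $X=1_{I+d}\,K\,1_I$ satisfies $(\tilde U-c)X=X(U-c)1_I$. Therefore

$$\tfrac{2r}{3}\|X\|\le\|(\tilde U-c)X\|=\|X(U-c)1_I\|\le\tfrac r3\|X\|,$$

and $X=0$.

For every test function $\psi$ supported in $I$, the smooth function $\kappa*\psi$ thus vanishes at $a_0+d$. In other words, $\kappa$ annihilates $\psi(a_0+d-\cdot)$. Every test function supported in $(d-\epsilon,d+\epsilon)$ has this form, so $d\notin\operatorname{supp}\kappa$. ■

**Proof of Theorem 1.** The hypotheses and the conclusions are symmetric in the two structures, so we may label them as in Lemma 1. Let $q$ be a complete level of the first structure, and define

$$n_z=\big(1+\mathbf i\beta(q,\cdot)\big)p(q,\cdot,z),\qquad U=\frac1{1+\mathbf i\beta(q,\cdot)},\qquad\tilde U=\frac1{1+\mathbf i\tilde\beta(q,\cdot)} .$$

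The functions $U$ and $\tilde U$ are continuous and bounded by one.

If $\psi\in L^2$ is orthogonal to $n_z$ for all $z\in\mathcal Z$, then $\delta=\bar\psi\,(1+\mathbf i\beta(q,\cdot))$ satisfies both conditions of Definition 2, and so $\psi=0$. Thus the $n_z$ span a dense subspace of $L^2$. By (14), $Kn_z=(1+\mathbf i\tilde\beta(q,\cdot))\tilde p(q,\cdot,z)$, and hence

$$KUn_z=Kp(q,\cdot,z)=\tilde p(q,\cdot,z)=\tilde UKn_z .$$

Both $KU$ and $\tilde UK$ are bounded, so they are equal. Lemma 3 gives

$$\tilde\beta(q,a+d)=\beta(q,a)\quad\text{for all }a\in\mathbb R\text{ and }d\in\operatorname{supp}\kappa. \tag{15}$$

The support of $\kappa$ does not depend on $q$. It is nonempty because $k$ is continuous and $k(0)=1$. This proves the first claim of part (ii).

If the support contains two points $d\ne d'$, then (15) shows that $d-d'$ is a period of $\beta(q,\cdot)$ at every complete level. This is excluded in part (i), and it is the exceptional case of part (ii).

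Otherwise the support is a single point $d$. Then $\kappa$ is a finite linear combination of derivatives of the point mass at $d$ (Hörmander (1990), Theorem 2.3.4), so that $k(\zeta)$ is $e^{\mathbf i\zeta d}$ times a polynomial. Since $k$ is bounded and $k(0)=1$, the polynomial equals one. By Lemma 1, $\tilde f_{\Delta x^*}=f_{\Delta x^*}(\cdot-d)$. Both densities have mean zero, so $d=0$ and $k\equiv1$. Lemma 2(ii) completes the proof. ■

In the proof of Theorem 2, the following lemma takes the place of completeness.

**Lemma 4** *Let Assumption 2 hold with $h$ infinitely differentiable, and let $I\times J$ be an open rectangle on which neither $\beta$ nor $\partial_a\beta$ vanishes. Then there is no finite, possibly empty, collection of smooth functions $e_1,\dots,e_M$ on $I\times J$ such that*

$$p(q,\cdot,z)|_J\in\operatorname{span}\{e_1(q,\cdot),\dots,e_M(q,\cdot)\}\quad\text{for all }q\in I\text{ and }z\in\mathbb R. \tag{16}$$

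**Proof.** Suppose that (16) holds. Pick $q_0\in I$ and distinct points $a_0^0,\dots,a_M^0$ in $J$, and set $\tau_j=h(q_0,a_j^0)$. On the rectangle, $\partial_ah=-\beta\,\partial_qh\ne0$. For $q$ in an interval around $q_0$, the implicit function theorem therefore gives smooth functions $a_j(q)\in J$, pairwise distinct at each $q$, such that

$$h(q,a_j(q))=\tau_j,\qquad a_j'(q)=\frac1{\beta(q,a_j(q))} .$$

Since $\beta(q,\cdot)$ is strictly monotone on $J$, the derivatives $a_j'(q)$ are pairwise distinct as well.

The matrix $[e_l(q,a_j(q))]$ has $M$ rows and $M+1$ columns. Near a point where its rank is largest, the rank is constant, and Cramer's rule gives a smooth, nowhere zero vector $(c_j(q))_{j=0}^M$ in its null space. If $M=0$, take $c_0=1$. By (16), $\sum_jc_j(q)\,p(q,a_j(q),z)=0$ for all $z$. Writing $b_j(q)=c_j(q)\,\partial_qh(q,a_j(q))$ and using (6), we obtain

$$\sum_jb_j(q)\,f(a_j(q)-z|\tau_j)=0\quad\text{for all }z\in\mathbb R. \tag{17}$$

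Shrink the interval until each $b_j$ is either identically zero or nowhere zero on it. Let $\mathcal J$ be the set of indices of the second kind, and let $R\ge1$ be its size.

Put $\psi_j(t)=\int e^{-\mathbf itu}f(u|\tau_j)\,du$. This function does not depend on $q$. The Fourier transform of (17) with respect to $z$ is

$$\sum_{j\in\mathcal J}b_j(q)\,e^{\mathbf ita_j(q)}\,\psi_j(t)=0 .$$

Differentiate this identity $l$ times with respect to $q$, for $l=0,\dots,R-1$, and evaluate the results at a fixed $q_1$. This gives the square linear system

$$\sum_{j\in\mathcal J}P_{lj}(t)\,e^{\mathbf ita_j(q_1)}\psi_j(t)=0,\qquad l=0,\dots,R-1 .$$

Here $P_{lj}$ is a polynomial of degree at most $l$, and its coefficient on $t^l$ is $b_j(q_1)(\mathbf ia_j'(q_1))^l$. The determinant of $[P_{lj}(t)]$ is therefore a polynomial whose coefficient on $t^{R(R-1)/2}$ is

$$\prod_{j\in\mathcal J}b_j(q_1)\prod_{j,j'\in\mathcal J,\ j<j'}\mathbf i\big(a_{j'}'(q_1)-a_j'(q_1)\big)\ne0 .$$

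For $j\in\mathcal J$, it follows that $\psi_j(t)=0$ for all but finitely many $t$. This is impossible, because $\psi_j$ is continuous and $\psi_j(0)=1$. ■

**Proof of Theorem 2.** The function $k$ of Lemma 1 is rational. If it is constant, then $k\equiv1$ and Lemma 2(ii) applies. Suppose that it is not, and write $k(\zeta)=A(-\mathbf i\zeta)/B(-\mathbf i\zeta)$ with $A$ and $B$ coprime polynomials. With $\partial=\partial_a$, Equation (14) implies that, for each $(q,z)$,

$$B(\partial)\tilde p=A(\partial)p,\qquad B(\partial)(\tilde\beta\tilde p)=A(\partial)(\beta p), \tag{18}$$

as distributions in $a$. These relations are unchanged if we exchange the two structures and also exchange $A$ and $B$. We may therefore assume that $\partial_a\beta\not\equiv0$. The open set $O=\{(q,a):\beta\ne0,\ \partial_a\beta\ne0\}$ is then nonempty.

*Step 1: a differential equation.* Choose polynomials $A_1$ and $B_1$ with $A_1A+B_1B=1$. For fixed $(q,z)$, define the distribution $v=A_1(\partial)\tilde p+B_1(\partial)p$. The first relation in (18) gives

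$$B(\partial)v=p,\qquad A(\partial)v=\tilde p .$$

The second relation then becomes $L_qv=0$, where, by Leibniz's rule,

$$L_q=A(\partial)\,\beta\,B(\partial)-B(\partial)\,\tilde\beta\,A(\partial)=\sum_{j\ge0}\frac1{j!}\Big[(\partial^j\beta)\,(A^{(j)}B)(\partial)-(\partial^j\tilde\beta)\,(B^{(j)}A)(\partial)\Big]. \tag{19}$$

The coefficients of $L_q$ are smooth in $(q,a)$ and do not depend on $z$.

*Step 2: the coefficients do not all vanish identically on $O$.* Suppose that they do. The coefficient of order $\deg A+\deg B$ is a nonzero multiple of $\beta-\tilde\beta$, so $\tilde\beta=\beta$ on $O$. On that set, (19) reduces to

$$L_q=\sum_{j\ge1}\frac{\partial^j\beta}{j!}\,W_j(\partial),\qquad W_j=A^{(j)}B-B^{(j)}A .$$

The polynomials $W_j$ do not change if $A$ is replaced by $A_0=A-cB$ for a constant $c$. Because $A/B$ is not constant, we can choose $c$ so that $A_0\ne0$ and $\deg A_0\ne\deg B$. Then $W_1$ has degree exactly $\deg A_0+\deg B-1$, while each $W_j$ with $j\ge2$ is zero or has a smaller degree. The coefficient of $L_q$ of order $\deg W_1$ is thus a nonzero multiple of $\partial_a\beta$, which does not vanish on $O$. This is a contradiction.

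*Step 3: conclusion.* Let $M\ge0$ be the highest order whose coefficient is not identically zero on $O$. Choose an open rectangle $I\times J\subset O$ on which this coefficient has no zeros.

For $q\in I$, every distribution that solves $L_qv=0$ on $J$ is a classical solution (Hörmander (1990), Corollary 3.1.6). The solutions form a space of dimension $M$. By fixing initial conditions at one point of $J$, we obtain a basis $v_1(q,\cdot),\dots,v_M(q,\cdot)$ that is smooth in $(q,a)$. Since $p=B(\partial)v$ and $\mathcal Z=\mathbb R$, property (16) holds with $e_l=B(\partial)v_l$. This contradicts Lemma 4, so $k$ is constant. ■

**Proof of Corollary 1.** Assumption 1(iii) was used only to ensure that $z$ is the same variable in both structures, which proves the first claim. In particular, the distribution of $x$ given $x^*=a$ is identified for almost every $a$. Its median is $\Lambda(a)$, and continuity then determines $\Lambda$ everywhere. ■

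**Proof of Proposition 1.** Let $\delta$ satisfy the two conditions of Definition 2. We have

$$|\delta|\,\partial_qh=\frac{|\delta|}{\sqrt{1+\beta^2}}\sqrt{(\partial_qh)^2+(\partial_ah)^2},$$

so $\delta\,\partial_qh(q,\cdot)\in L^2$. Let $b(a)=a-\rho(h(q,a))$. By (8), $|b'|$ is bounded away from zero. Hence $b$ is a diffeomorphism of $\mathbb R$, and $\chi=(\delta\,\partial_qh/|b'|)\circ b^{-1}$ belongs to $L^2$. A change of variables gives

$$H(z):=\int\delta(a)\,p(q,a,z)\,da=\int\chi(v)f_\varepsilon(v-z)\,dv .$$

The function $H$ is continuous by Assumption 2(iii), and it vanishes on $\mathcal Z$. It belongs to $L^2$ and has Fourier transform $\hat\chi\,\bar\phi_\varepsilon$. If $\phi_\varepsilon$ decays exponentially, $H$ is also real analytic. In either case of the proposition, $H\equiv0$. Therefore $\hat\chi=0$ and $\delta=0$. ■

**Proof of Proposition 2.** Let $\xi$ be independent of $(\eta,\Delta x^*,w)$, with $P[\xi=c]=P[\xi=-c]=1/8$ and $P[\xi=0]=3/4$. Its characteristic function $k(\zeta)=(3+\cos c\zeta)/4$ lies in $[1/2,1]$, so the operator $K\psi=E[\psi(\cdot-\xi)]$ is bounded and has a bounded inverse. The first structure is $(Q,f)$ with $x=x^*+\xi$.

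By Lemma 2(i), for $s\in\{-c,0,c\}$ we have $h(q,a+s)=\sigma_s(h(q,a))$, where the $\sigma_s$ are increasing diffeomorphisms of $(0,1)$ and $\sigma_{-s}=\sigma_s^{-1}$. Thus $h(y,x)=\sigma_\xi(\eta)$, and this variable has distribution function $G(\tau)=E[\sigma_{-\xi}(\tau)]$. Define

$$\tilde h(q,a)=G(h(q,a))=E[h(q,a-\xi)],\qquad\tilde\eta=\tilde h(y,x),\qquad\tilde x^*=x .$$

Then $\tilde\eta=G(\sigma_\xi(\eta))$ is uniform, and $(\tilde\eta,\Delta x^*+\xi)$ is independent of $w$. This defines a second structure, which has no measurement error and generates the same data. Both structures satisfy Assumption 1.

We have $\tilde\beta=\beta$ and $\tilde p=Kp$, and periodicity gives $\tilde\beta\tilde p=K(\beta p)$. Moreover,

$$\tilde f\big(u\,|\,\tilde h(q,0)\big)=\frac{E\big[\partial_qh(q,-\xi)\,f(u-\xi\,|\,h(q,-\xi))\big]}{E\big[\partial_qh(q,-\xi)\big]} .$$

This is a continuous mixture of three densities, and it is positive if $f$ is. Assumption 2 follows.

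Assumptions 3 and 4 hold in both structures, in either version, because $m_S=K1_S$, $\tilde m_S=1_S$ and $1/2\le k\le1$. A level is complete exactly when the functions $n_z$ in the proof of Theorem 1 span a dense subspace. Since $\tilde n_z=Kn_z$ and $K$ is invertible, the two structures have the same complete levels.

Finally, $\tilde h=h$ means that $h(q,a+c)-2h(q,a)+h(q,a-c)=0$ for all $(q,a)$. The bounded sequence $j\mapsto h(q,a+jc)$ is then affine, and hence constant. In that case every $Q_\tau$ has period $c$. ■

### A.2 Consistency

**Proof of Theorem 3.** By (12), the definition of the metric and dominated convergence, $\varphi_\theta(r,s|z)$ is jointly continuous in $(\theta,r,s,z)$. For $\omega=(r,s,t)$, let

$$\Psi_{\theta,\omega}(y,x,z)=\big(e^{\mathbf i(ry+sx)}-\varphi_\theta(r,s|z)\big)e^{\mathbf itz},\qquad D(\theta)=\int\big|E[\Psi_{\theta,\omega}]\big|^2d\nu(\omega).$$

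Since $|\Psi_{\theta,\omega}|\le2$, the function $D$ is continuous. It vanishes exactly when $\theta$ and $\theta_0$ give the same characteristic function for $(y,x,z)$. The proofs of Theorems 1 and 2 use only the distribution of these three variables. Hence $\theta_0$ is the only zero of $D$ in $\Theta$.

Fix $\omega$ and define

$$\Delta_n(\omega)=\sup_{\theta\in\Theta}\Big|\frac1n\sum_j\Psi_{\theta,\omega}(y_j,x_j,\hat z_j)-E[\Psi_{\theta,\omega}]\Big| .$$

A bounded class of functions that depend continuously on an index in a compact metric space obeys a uniform law of large numbers (van der Vaart (1998), Example 19.8). The supremum would therefore tend to zero if $\hat z_j$ were replaced by $z_j$.

To account for the replacement, take any $R$ and $\epsilon>0$. By uniform continuity on compact sets, there is an $\epsilon'\in(0,1)$ such that

$$|\Psi_{\theta,\omega}(y,x,z')-\Psi_{\theta,\omega}(y,x,z)|\le\epsilon$$

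for all $(\theta,y,x)$, whenever $|z|\le R$ and $|z'-z|\le\epsilon'$. The replacement thus changes the average by at most

$$\epsilon+\frac4n\sum_j1(|z_j|>R)+\frac4n\sum_j1(|\hat z_j-z_j|>\epsilon').$$

The last term is $o_p(1)$ by Assumption 6, and the middle term converges to $4P[|z|>R]$. Since $R$ and $\epsilon$ are arbitrary, $\Delta_n(\omega)\xrightarrow{p}0$.

As $\Delta_n\le4$, dominated convergence gives $E\int\Delta_n\,d\nu\to0$. Consequently,

$$\sup_{\theta\in\Theta}|\hat D(\theta)-D(\theta)|\le4\int\Delta_n\,d\nu=o_p(1).$$

Choose $\theta_n\in\Theta_n$ with $\theta_n\to\theta_0$. Then $D(\hat\theta)\le D(\theta_n)+2\sup_\Theta|\hat D-D|=o_p(1)$. Outside any open neighborhood of $\theta_0$, the function $D$ is bounded away from zero on $\Theta$, by continuity and compactness. Therefore $\hat\theta\xrightarrow{p}\theta_0$. ■
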